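\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{rmk}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\ink}{\operatorname{ink}}

\title{Stroke order and the visibility transformation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The visibility transformation turns a drawing with several strokes into one path, whose signature depends on the order of the strokes. We ask what can be seen by the linear signature features that ignore this order. For $k\geq 3$ strokes in dimension $d\geq 2$ we find the exact level below which they see only the oriented ink, and nothing of how it was divided into strokes. In the plane this level is $13$ for three strokes and grows like $\frac83k^{3/2}$. The proof rests on a sharp degree bound: a nonzero polynomial in $a_1,\ldots,a_k,b_1,\ldots,b_k\in\C^d$ that vanishes whenever some $a_i$ equals some $b_j$ has degree at least that of the lowest alternant in all $2k$ points.
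\end{abstract}

\section{Introduction}\label{sec:intro}

A good feature set discards the variation that is irrelevant to the learning task. In handwriting, one such variation is the order of the strokes. The visibility transformation of Wu, Ni, Lyons and Hudson \cite{wu}, which develops a construction of Yang et al.\ \cite{yang}, has its origin in handwriting: it adds a coordinate that is $1$ while the pen touches the paper and $0$ while it is lifted. In \cite{wu} it is applied to one path, in order to put absolute position into the signature. It also allows several strokes, each kept at its own place on the page, to be joined into one path in any order. It is then natural to ask which signature features do not depend on that order, and how much they know about the drawing.

The obvious examples are the integrals of polynomial one-forms along the strokes. They depend only on the oriented ink, so they cannot distinguish two strokes that cross from two strokes that meet and turn away from each other. If invariance is required for every number of strokes, these integrals generate all the invariant features (Theorem \ref{thm:all}). A script, however, uses a bounded number $k$ of strokes, and then the invariant features determine a generic drawing up to stroke order and tree-like equivalence (Theorem \ref{thm:separate}). Our main result, Theorem \ref{thm:main}, locates the transition exactly. For $k\geq3$, the first invariant feature that sees more than the ink occurs at level
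\[
N_d(2k)+2k-1,
\]
where $N_d(n)$ is the sum of the degrees of the $n$ lowest monomials in $d$ variables.

Signature invariants under linear groups were studied by Diehl and Reizenstein \cite{dr}. Two works are closer to our question. Diehl, Prei{\ss} and Reizenstein \cite{dpr} determine the features that are unchanged when a path is cut in two and the pieces are exchanged. Lotter and Prei{\ss} \cite{lp} study invariance under certain permutations of the control points of a piecewise linear path. Neither treats separate strokes at fixed positions. Theorem \ref{thm:all} is a counterpart, for open strokes, of Kapranov's identification of the abelianised Lie algebra of formal loops with closed currents \cite[Theorem 4.3.1]{kapranov}. We know of no earlier version of Theorem \ref{thm:main}, or of the degree bound behind it (Theorem \ref{thm:degree}).

Section \ref{sec:pre} fixes the notation, and Section \ref{sec:inv} states the theorems. Section \ref{sec:app} gives their consequences for planar handwriting, for stroke direction, and for a second way of moving the lifted pen. Section \ref{sec:con} concludes, and the Appendix contains the proofs.

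\section{Preliminaries in signatures and drawings}\label{sec:pre}

Throughout, $d\geq2$, $[n]=\{1,\ldots,n\}$, and paths are continuous and of finite length. The signature $S(X)$ is the series of iterated integrals of $X$ in the tensor algebra. A straight segment with increment $x$ has signature $\exp(x)$. Concatenation and reversal satisfy $S(X*Y)=S(X)S(Y)$ and $S(\overleftarrow X)=S(X)^{-1}$, and the initial position and the signature determine a path up to tree-like equivalence \cite{hl}.

A linear functional $\langle w,S(X)\rangle$ has \emph{level at most $p$} if $w$ is a linear combination of words of length at most $p$. We use two standard closure properties. By the shuffle identity, a product of functionals of levels at most $p$ and $q$ is a functional of level at most $p+q$. If $\psi_t=\langle w,S(X)_{0,t}\rangle$ has level at most $p$, then $\int\psi_t\,dX^i_t$ has level at most $p+1$.

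\subsection{Drawings as paths}

A \emph{stroke} is a path in $\R^d$, and a \emph{drawing} is a finite sequence $D=(X_1,\ldots,X_k)$ of strokes. We write $a_i$ and $b_i$ for the initial and tail positions of $X_i$. As in \cite{wu}, let $f_x$ be the polygonal path $(0,0)\to(x,0)\to(x,1)$ in $\R^{d+1}$, and let $L_X=(X,1)$.

\begin{definition}\label{def:lift}
For a stroke $X$ from $a$ to $b$, put $\gamma(X)=f_a*L_X*\overleftarrow{f_b}$. The \emph{visibility transformation} of $D$ is $\gamma(D)=\gamma(X_1)*\cdots*\gamma(X_k)$. A \emph{feature} is a function $\phi(D)=\langle w,S(\gamma(D))\rangle$. It is \emph{$k$-invariant} if its value on every drawing with $k$ strokes is unchanged when the strokes are permuted.
\end{definition}

Thus the pen comes down as in the $\mathbf I$-visibility transformation of \cite{wu} and goes up as in the $\mathbf T$-visibility transformation. Cutting a stroke into consecutive strokes does not change $S(\gamma(D))$. Statements about $k$ strokes therefore cover drawings with fewer strokes too.

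\begin{definition}
The \emph{ink} of $D$ is the functional $\ink_D(\omega)=\sum_i\int_{X_i}\omega$ on polynomial one-forms on $\R^d$. The functions $D\mapsto\ink_D(\omega)$ are the \emph{ink moments}.
\end{definition}

Equivalently, the ink is the $1$-current of the drawing. It records where the pen went, in which direction, and with what net multiplicity.

\section{The stroke-order invariants}\label{sec:inv}

\subsection{Drawings with any number of strokes}

Say that $\omega=\sum_i\omega_i\,dx^i$ has \emph{order $n$} if its coefficients are homogeneous of degree $n-1$, and that it is \emph{angular} if $\sum_ix^i\omega_i=0$. A form of order $n$ is uniquely the sum of an angular form and an exact form $d\rho$, namely with $\rho=\frac1n\sum_ix^i\omega_i$. For $n\geq2$, let $W_n$ be the span of the exact forms of order $n-1$ and the angular forms of order $n$. The space of polynomial one-forms is $\bigoplus_{n\geq2}W_n$, and
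\[
\kappa_n:=\dim W_n=(d+1)\binom{n+d-2}{d-1}-\binom{n+d-1}{d-1}.
\]

\begin{theorem}\label{thm:all}
The features that are $k$-invariant for every $k$ form a polynomial algebra, freely generated by the ink moments of bases of $W_2,W_3,\ldots$. If the generators from $W_n$ are given degree $n$, then the invariant features of level at most $p$ are exactly the polynomials of degree at most $p$. Their dimension is therefore the coefficient of $s^p$ in $(1-s)^{-1}\prod_{n\geq2}(1-s^n)^{-\kappa_n}$.
\end{theorem}

\subsection{Drawings with a fixed number of strokes}

List the monomials on $\R^d$ as $\chi_1=1,\chi_2,\chi_3,\ldots$ in order of nondecreasing degree. There are $h(r)=\binom{r+d}{d}$ of degree at most $r$. Put
\[
N_d(n)=\sum_{i=1}^n\deg\chi_i=\sum_{r\geq0}\max\{n-h(r),0\},\qquad p_*(k)=N_d(2k)+2k-1.
\]
For fixed $d$, as $k\to\infty$,
\[
p_*(k)\sim\frac{d}{d+1}(d!)^{1/d}(2k)^{1+1/d}.
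\]
Write $(y_1,\ldots,y_{2k})=(a_1,b_1,\ldots,a_k,b_k)$ and define the alternant
\[
\Delta(D)=\det\big(\chi_i(y_j)\big)_{i,j\in[2k]}.
\]

\begin{theorem}\label{thm:main}
Let $d\geq2$ and $k\geq3$.
\begin{enumerate}
\item[(i)] A $k$-invariant feature of level less than $p_*(k)$ takes the same value on any two $k$-stroke drawings with the same ink.
\item[(ii)] On $k$-stroke drawings, $\Delta$ agrees with a feature of level $p_*(k)$. This feature is $k$-invariant and is not determined by the ink.
\end{enumerate}
\end{theorem}

When all levels are allowed, generic drawings can be recovered as fully as invariance permits.

\begin{theorem}\label{thm:separate}
Let $D$ and $D'$ have $k$ strokes, and suppose that the $2k$ endpoints of $D$ are distinct. If all $k$-invariant features agree on $D$ and $D'$, then, after a permutation, their strokes have the same initial positions and are tree-like equivalent.
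\end{theorem}

\subsection{The degree bound}

When one stroke ends where another begins, an invariant feature allows the two to be joined. This frees one stroke, and one spare stroke turns out to be enough to rearrange the ink at will. Any failure to depend only on the ink must therefore disappear at such coincidences. This leads to the following statement.

\begin{theorem}\label{thm:degree}
Let $d\geq2$ and $k\geq1$. The least degree of a nonzero polynomial in $a_1,\ldots,a_k,b_1,\ldots,b_k\in\C^d$ that vanishes whenever $a_i=b_j$ for some $i,j$ is $N_d(2k)$.
\end{theorem}

The minimum is attained by $\Delta$, which also vanishes when $a_i=a_j$ or $b_i=b_j$ with $i\neq j$. So dropping these conditions, nearly half of the total, saves no degree at all. This is false for $d=1$ and $k\geq2$, where the resultant $\prod_{i,j}(a_i-b_j)$ has degree $k^2<\binom{2k}{2}$.

\begin{rmk}
For $d=2$, Haiman \cite{haiman} proved that alternants generate the ideal of \emph{all} coincidences. Turner \cite{turner} studies variants with vanishing orders of the form $\min(d_i,d_j)$, which do not include our bipartite pattern for $k\geq2$. Removing the points alternately and counting interpolation conditions gives only the lower bound $N_d(k)+N_d(k+1)$, which is too small by a factor tending to $2^{1/d}$.

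Our proof uses instead the slopes of the sheaf of forms vanishing at several moving points. The use of permutation symmetry to control destabilising subsheaves on a Cartesian power follows Stapleton \cite{stapleton}, and Reede and Zhang \cite[Proposition 2.6]{rz}, who treat the analogous sheaf for the primitive polarisation of certain K3 surfaces. The step we add is a descent that exchanges the roles of the $a_i$ and the $b_j$ and handles forms of every degree (Lemma \ref{lem:slope}).
\end{rmk}

\section{Applications}\label{sec:app}

\subsection{Handwriting in the plane}

For $d=2$ we have $\kappa_n=2n-1$ and $p_*(k)\sim\frac83k^{3/2}$. Table \ref{tab} lists the first values. The handwriting experiment in \cite{wu} uses levels $2$ to $6$, well below all these thresholds.

\begin{table}[h]
\centering
\caption{Dimensions without the constant term (left) and thresholds (right), for $d=2$.}\label{tab}
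\medskip
\begin{tabular}{|c||c|c|c|c|c|}
\hline
Level at most &2&3&4&5&6\\\hline
Signature coordinates&12&39&120&363&1092\\\hline
Invariants for every $k$&3&8&21&45&102\\\hline
\end{tabular}
\quad
\begin{tabular}{|c||c|c|c|c|c|}
\hline
$k$&3&4&5&6&10\\\hline
$p_*(k)$&13&21&29&39&84\\\hline
\end{tabular}
\end{table}

For example, draw a plus sign with one stroke from left to right and one from top to bottom, and add a third stroke. Then draw the same picture with the first two strokes turning at the centre, from left to bottom and from top to right. The two drawings have the same ink, so no $3$-invariant feature of level at most $12$ separates them. At level $13$ the feature $\Delta$ takes opposite values on them, and separates them unless the six endpoints lie on a conic.

\subsection{Stroke direction}

A static image shows neither the order nor the direction of the strokes. Below the threshold, no information survives both invariances.

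\begin{corollary}\label{cor:direction}
Let $k\geq3$. Consider the features that are nonconstant on $k$-stroke drawings and are unchanged there by permuting strokes and by reversing any one stroke. Their least level lies between $p_*(k)$ and $p_*(k)+k+1$.
\end{corollary}

\subsection{Straight movements of the lifted pen}

In recorded handwriting it is common to move the lifted pen straight from $b_i$ to $a_{i+1}$, without returning to the origin. This does not affect the leading term of the threshold.

\begin{corollary}\label{cor:straight}
Let $k\geq3$, and modify Definition \ref{def:lift} in this way. The least level of a $k$-invariant feature that is not determined by the ink on $k$-stroke drawings then lies between $N_d(2k)-k-2$ and $p_*(k)$.
\end{corollary}

\section{Conclusion}\label{sec:con}

Below level $p_*(k)$, a linear model on the visibility signature that is exactly invariant under stroke order is a function of the ink, and this level is sharp. By the shuffle identity, the same holds for a polynomial model of degree $q$ on the level-$p$ signature whenever $pq<p_*(k)$. We make no claim about general nonlinear models or approximate invariance. The exact thresholds in Corollaries \ref{cor:direction} and \ref{cor:straight}, found here up to $O(k)$, remain open.

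\section*{Appendix}

\subsection*{A. Averaging over the order}

Let $g(x)$ be either $\exp(x)$ or $\exp(x)\exp(e_{d+1})$. For a stroke $X$ from $a$ to $b$, put
\[
H_g(X)=g(a)S(X)g(b)^{-1},\qquad \theta_g=(g\,dx-dg)\,g^{-1},
\]
where $dx=\sum_{i\leq d}e_i\,dx^i$. Each coefficient of $\theta_g$ is a polynomial one-form. For the second choice of $g$ we have $H_g(X)=S(\gamma(X))$.

\begin{lemma}\label{lem:average}
Cut the strokes of $D$ into $n$ pieces $Y_1,\ldots,Y_n$ of length $O(1/n)$. Then, level by level,
\[
\lim_{n\to\infty}\frac1{n!}\sum_{\sigma\in\mathfrak S_n}H_g(Y_{\sigma(1)})\cdots H_g(Y_{\sigma(n)})=\exp\big(\ink_D(\theta_g)\big).
\]
\end{lemma}

\begin{proof}
Truncate at a fixed level $p$. Along a stroke, $H_t=H_g(X|_{[0,t]})$ solves $dH=H\theta_g$ with $H_0=1$. Hence $H_g(Y_j)=1+\xi_j$, where $\xi_j$ has no constant term and $\xi_j=\int_{Y_j}\theta_g+O(n^{-2})=O(n^{-1})$. The average equals
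\[
\sum_{s=0}^p\frac1{s!}\sum_{j_1,\ldots,j_s\text{ distinct}}\xi_{j_1}\cdots\xi_{j_s}.
\]
Allowing repeated indices changes this by $O(1/n)$, and $\sum_j\xi_j\to\ink_D(\theta_g)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:all}]
Write $\gamma(D)=(x_t,z_t)$. For a polynomial $\rho$ we have $\ink_D(d\rho)=-\int\rho(x_t)\,dz_t$. An angular form vanishes along radial segments, so its ink moment is its integral along the whole path $x$. Thus the ink moments of $W_n$ are features of level at most $n$. By the shuffle identity, polynomials of degree at most $p$ in the generators are invariant features of level at most $p$.

Conversely, let $\phi=\langle w,S(\gamma(\cdot))\rangle$ have level at most $p$ and be invariant for every $k$. Lemma \ref{lem:average}, with $g=\exp(x)\exp(e_{d+1})$, gives
\[
\phi(D)=\langle w,\exp(\ink_D(\theta_g))\rangle.
\]
Consider a word of length $n$ with $j$ letters in $[d]$. Its coefficient in $\theta_g$ has order $j$, and is zero if $j=0$. If $j<n$, this coefficient lies in $\bigoplus_{i\leq n}W_i$. If $j=n$, it is a coefficient of $(\exp(x)\,dx-d\exp(x))\exp(-x)$. It is then angular, because the derivative of $\exp$ at $x$ in the direction $x$ is $\exp(x)x$. So it again lies in $\bigoplus_{i\leq n}W_i$. Hence $\phi$ has degree at most $p$ in the generators.

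Finally, take finitely many linearly independent forms. The vectors of their ink moments form an additive group, since drawings can be juxtaposed and reversed. This group lies in no hyperplane, since a nonzero form has nonzero integral along some segment. It therefore contains a lattice of full rank, on which no nonzero polynomial vanishes identically.
\end{proof}

\subsection*{B. The degree bound}

Call a polynomial in $a_1,\ldots,a_m,b_1,\ldots,b_n\in\C^d$ \emph{$(m,n)$-excluding} if it is nonzero and vanishes whenever some $a_i$ equals some $b_j$.

We use two published facts about the slope $\mu$ on a smooth polarised complex projective variety $Y$. First, a nonzero torsion-free sheaf $\mathcal M$ has a Harder--Narasimhan filtration with $\mu$-semistable factors. Its first term is the unique largest subsheaf of maximal slope $\mu_{\max}(\mathcal M)$ \cite[Section 1.6]{huy}. Second, a tensor product of $\mu$-semistable sheaves is $\mu$-semistable modulo torsion \cite[Theorem 3.1.4]{huy}.

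Call an open set \emph{big} if its complement has codimension at least two. Suppose that $\mathcal M$ is locally free on a big open set, and that a line bundle $\mathcal L$ on $Y$ has a nonzero map to $\mathcal M^{\otimes n}$ there. Then
\begin{equation}\label{eq:tensor}
\mu(\mathcal L)\leq n\,\mu_{\max}(\mathcal M).
\end{equation}
Indeed, on a smaller big open set, $\mathcal L$ maps nontrivially to a tensor product of $n$ Harder--Narasimhan factors. This map extends to the reflexive hull of the product, which is semistable of slope at most $n\mu_{\max}(\mathcal M)$.

\begin{lemma}\label{lem:slope}
Let $m,n\geq1$. Suppose that an $(m,n)$-excluding polynomial has degree at most $q$ in each $a_i$ and at most $r$ in each $b_j$. Then $q,r\geq1$ and
\[
\frac mr+\frac nq\leq\frac{h(r)}r.
\]
\end{lemma}

\begin{proof}
A nonzero polynomial that vanishes on $a_1=b_1$ depends on both points, so $q,r\geq1$. We use strong induction on $r$, for all $m,n,q$ at once. Note that $h(r)/r$ is nondecreasing for $r\geq1$, because $d\geq2$ gives
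\[
\frac{h(r+1)}{h(r)}=1+\frac d{r+1}\geq1+\frac1r.
\]

Let $Y=(\mathbb P^d)^m$, polarised by $\mathcal H=\mathcal O(1,\ldots,1)$, and normalise slopes by $\mu(\mathcal H)=1$. Let $V=H^0(\mathbb P^d,\mathcal O(r))$, and let
\[
\mathcal M=\ker\Big(V\otimes\mathcal O_Y\longrightarrow\bigoplus_{i=1}^m\mathrm{pr}_i^*\mathcal O(r)\Big)
\]
be the kernel of evaluation. At a general point $a\in Y$, its fibre $\mathcal M_a$ consists of the forms vanishing at $a_1,\ldots,a_m$, and has dimension $\max\{h(r)-m,0\}$. The quotient $(V\otimes\mathcal O_Y)/\mathcal M$ is torsion-free, so $\mathcal M$ is a subbundle on a big open set.

After homogenisation, a polynomial with degree bounds $(q,r)$ is a map $\mathcal H^{-q}\to V^{\otimes n}\otimes\mathcal O_Y$. It vanishes on $b_j=a_i$ for all $i$ exactly when its value at a general $a$ lies in $V^{\otimes(j-1)}\otimes\mathcal M_a\otimes V^{\otimes(n-j)}$. The intersection of these spaces over $j$ is $\mathcal M_a^{\otimes n}$. So the excluding polynomials are exactly the nonzero maps with general value in $\mathcal M_a^{\otimes n}$. Such a map takes values in $\mathcal M^{\otimes n}$ wherever $\mathcal M$ is a subbundle. The hypothesis and \eqref{eq:tensor} now give $\mathcal M\neq0$ and $-q\leq n\mu_{\max}(\mathcal M)$.

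Let $\mathcal F\subset\mathcal M$ be the largest subsheaf of maximal slope, and let $n'\leq h(r)-m$ be its rank. By uniqueness, $\mathcal F$ is preserved by permutations of the factors of $Y$. As $\operatorname{Pic}Y=\mathbb Z^m$, we get $\det\mathcal F\cong\mathcal H^{-q'}$ for an integer $q'$. On the big open set where $\mathcal F$ is locally free, antisymmetrisation gives a nonzero map
\[
\mathcal H^{-q'}\cong\Lambda^{n'}\mathcal F\longrightarrow V^{\otimes n'}\otimes\mathcal O_Y
\]
with general value in $\mathcal M_a^{\otimes n'}$. It extends to $Y$, so $q'\geq0$, and it is an $(m,n')$-excluding polynomial with degree bounds $(q',r)$. In particular $q'\geq1$. Since $\mu_{\max}(\mathcal M)=-q'/n'$, we have $n/q\leq n'/q'$.

It remains to bound $m/r+n'/q'$. If $q'\geq r$, it is at most $(m+n')/r\leq h(r)/r$. If $q'<r$, apply the induction hypothesis to the new polynomial with the two sets of points exchanged. This gives
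\[
\frac{n'}{q'}+\frac mr\leq\frac{h(q')}{q'}\leq\frac{h(r)}r.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:degree}]
Let $F(m,n)=F(n,m)$ be the least total degree of an $(m,n)$-excluding polynomial, so that $F(m,0)=0$. The alternant $\Delta$ gives $F(k,k)\leq N_d(2k)$.

Define $\nu_0=0$, $\nu_{r+1}=h(r)-\nu_r$ and $c_r=\nu_{r+1}-\nu_r$. From $\sum_rh(r)s^r=(1-s)^{-d-1}$ we obtain
\[
(1-s)\sum_{r\geq0}c_rs^r=\frac1{(1-s^2)(1-s)^{d-2}}.
\]
Hence $1=c_0\leq c_1\leq\cdots$, and
\begin{equation}\label{eq:nu}
\nu_{r+1}-1=c_1+\cdots+c_r\leq rc_r.
\end{equation}
We prove by induction on $r$ that
\begin{equation}\label{eq:ind}
F(m,n)\geq\sum_{s=0}^{r-1}\big(m+n-h(s)\big)\qquad\text{for all }m,n\geq\nu_r.
\end{equation}
This is trivial for $r=0$. Assume it for $r$. Let $\varepsilon(m,n)$ be the left side minus the right side, and put $c=c_r$ and
\[
t=m+n-h(r)=m+n-\nu_r-\nu_{r+1}.
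\]
The inequality \eqref{eq:ind} for $r+1$ reads $\varepsilon\geq t$.

For $m,n,t\geq1$, at least one of the following holds:
\begin{align}
&\varepsilon(m,n)\geq\varepsilon(m,n-1)+1;\label{eq:first}\\
&r\geq1,\quad m<h(r),\quad \varepsilon(m,n)\geq\varepsilon(m-1,n)+\Big\lceil\frac{rt}{h(r)-m}\Big\rceil.\label{eq:second}
\end{align}
To see this, take an excluding polynomial of degree $F(m,n)$. If it is expanded in the monomials of one point, every nonzero coefficient is excluding in the remaining points. So if some $b_j$ occurs with degree at least $r+1$, then $F(m,n)\geq F(m,n-1)+r+1$, which is \eqref{eq:first}. Otherwise Lemma \ref{lem:slope} shows that $r\geq1$, that $m<h(r)$, and that some $a_i$ occurs with degree at least
\[
\frac{nr}{h(r)-m}=r+\frac{rt}{h(r)-m}.
\]
This gives \eqref{eq:second}. In both alternatives the gain is at least $1$. We now treat three regions, each by induction on $m+n$.

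\emph{The square $\nu_r\leq m,n\leq\nu_{r+1}$.} Here $\varepsilon\geq t$. For $t\leq0$ this follows from \eqref{eq:ind}. For $t\geq1$, both $m$ and $n$ exceed $\nu_r$. Either alternative then stays in the square, lowers $t$ by $1$, and gains at least $1$.

\emph{The strip $m=\nu_r+j$, $0\leq j\leq c$, $n\geq\nu_{r+1}$.} We claim that
\begin{equation}\label{eq:strip}
\varepsilon(m,n)\geq\sum_{i=0}^{j-1}\Big\lceil\frac{t-i}c\Big\rceil.
\end{equation}
For $j=0$ this is \eqref{eq:ind}. For $n=\nu_{r+1}$ we have $t=j$ and the sum equals $t$, so the result for the square applies. Now let $j\geq1$ and $n>\nu_{r+1}$. Lowering $n$ by one lowers the sum by $\lceil t/c\rceil-\lceil(t-j)/c\rceil\leq1$, which is covered by the gain in \eqref{eq:first}. Lowering $m$ by one lowers it by $\lceil t/c\rceil$. This is covered by the gain in \eqref{eq:second}, because $h(r)-m\leq\nu_{r+1}-1\leq rc$ by \eqref{eq:nu}. This proves \eqref{eq:strip}.

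\emph{The quadrant $m,n\geq\nu_{r+1}$.} For $j=c$ the sum in \eqref{eq:strip} equals $t$. So $\varepsilon\geq t$ on the edge $m=\nu_{r+1}$, and by symmetry on the edge $n=\nu_{r+1}$. In the interior $t\geq1$, and either alternative gains at least $1$. Thus $\varepsilon\geq t$ throughout the quadrant, which is \eqref{eq:ind} for $r+1$.

Finally, choose $r$ with $h(r)\leq2k<h(r+1)$. Then $k\geq h(r)/2\geq\nu_r$, so $(k,k)$ lies in the square or in the quadrant. In either case $F(k,k)\geq\sum_{s\leq r}(2k-h(s))=N_d(2k)$.
\end{proof}

Define the \emph{weight} of a monomial in the $2k$ endpoints to be its degree plus the number of endpoints occurring in it. The weight of a polynomial is the largest weight of its monomials.

\begin{lemma}\label{lem:weight}
Let $k\geq3$ and $E\subset[k]$. Suppose that a nonzero real polynomial vanishes whenever $a_i=b_j$, except possibly for $i=j\in E$. Then its weight is at least $p_*(k)-|E|$.
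\end{lemma}

\begin{proof}
Its top homogeneous part $P$ vanishes on the same linear subspaces, and on their complexifications. Theorem \ref{thm:degree}, applied to $P\prod_{i\in E}(a_i^1-b_i^1)$, gives $\deg P\geq N_d(2k)-|E|$.

Since $k\geq3$, the graph with edges $a_ib_j$, $i\neq j$, is connected. Order its vertices so that each one after the first is adjacent to an earlier one. Then $P$ depends on the last point, so some nonconstant monomial in that point has a nonzero coefficient. This coefficient satisfies the vanishing conditions among the remaining points. Repeating the argument produces a monomial of $P$ in which at least $2k-1$ points occur.
\end{proof}

\subsection*{C. The threshold}

Let $\Omega$ be the group of signatures of loops in $\R^d$ based at the origin. To a stroke $X$ from $a$ to $b$ attach the triple $(a,\ell,b)$, where
\[
\ell=\exp(a)S(X)\exp(-b)\in\Omega.
\]
Every triple arises: go straight from $a$ to $0$, follow a loop, and go straight to $b$. With $u(x)=\exp(x)\exp(e_{d+1})\exp(-x)$ we have
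\begin{equation}\label{eq:product}
S(\gamma(D))=\prod_{i=1}^ku(a_i)\,\ell_i\,u(b_i)^{-1}.
\end{equation}

The ink of a loop at the origin is determined by its signature $\ell$, and is additive under products; we call it the ink of $\ell$. The ink of $D$ is that of $\ell_1\cdots\ell_k$, plus that of the segments $[0,b_i]$, minus that of the segments $[0,a_i]$. On exact forms it gives the boundary $\partial D=\sum_i(\delta_{b_i}-\delta_{a_i})$. So two drawings have the same ink exactly when their boundaries agree and their products $\ell_1\cdots\ell_k$ have the same ink.

We may therefore treat drawings as lists of triples. Both the features and the ink are unchanged by the \emph{splitting rule}
\begin{equation}\label{eq:split}
(a,\ell\ell',b)\ \longleftrightarrow\ (a,\ell,c),\,(c,\ell',b)\qquad(c\in\R^d).
\end{equation}

\begin{lemma}\label{lem:spare}
Let $k\geq3$. On drawings with $k-1$ strokes, a $k$-invariant feature $\phi$ of any level is determined by the ink.
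\end{lemma}

\begin{proof}
By splitting one stroke and keeping its halves adjacent, we see that $\phi$ is also $(k-1)$-invariant. Take two of the $k-1$ strokes, $(a,\ell,b)$ and $(a',\ell',b')$, and any $g\in\Omega$. Split the former into $(a,g,b')$ and $(b',g^{-1}\ell,b)$. Move the second half behind $(a',\ell',b')$ and join it on. This preserves $\phi$ and replaces the pair by
\begin{equation}\label{eq:move1}
(a,g,b'),\quad(a',\ell'g^{-1}\ell,b).
\end{equation}
Doing the same again, with $1$ in place of $g$, gives
\begin{equation}\label{eq:move2}
(a,1,b),\quad(a',\ell'g^{-1}\ell g,b').
\end{equation}

From now on let the primed stroke be the first stroke of the drawing. Let $G_{\mathbf a,\mathbf b}(\ell)$ be the value of $\phi$ on the drawing with endpoints $\mathbf a,\mathbf b$ and loops $(\ell,1,\ldots,1)$. It is a linear functional of $\ell$ of finite level. Repeated use of \eqref{eq:move2} with $g=1$ gives
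\[
\phi(D)=G_{\mathbf a,\mathbf b}(\ell_1\cdots\ell_{k-1}).
\]
With general $g$, and with $g\ell$ in place of $\ell$, \eqref{eq:move2} gives $G_{\mathbf a,\mathbf b}(\ell'g\ell)=G_{\mathbf a,\mathbf b}(\ell'\ell g)$. So any factor of a product in $\Omega$ can be moved to the end, and the order of the factors is irrelevant. Apply Lemma \ref{lem:average} to a loop, with the choice $g(x)=\exp(x)$, for which all the factors lie in $\Omega$. It shows that $G_{\mathbf a,\mathbf b}(\ell)$ depends on $\ell$ only through its ink.

The move \eqref{eq:move1} with $g=\ell=1$ exchanges $b_1$ with any other $b_i$. So $G_{\mathbf a,\mathbf b}$ is symmetric in the $b_i$. Since strokes may be permuted, it is symmetric in the $a_i$ too. If some $a_i$ and $b_j$ both equal $c$, we may thus assume that $b_1=a_2=c$, and \eqref{eq:split} shows that the value does not depend on $c$. Two lists of endpoints with the same boundary differ only by permutations and by the positions of such cancelling pairs. Hence $G_{\mathbf a,\mathbf b}$ depends only on $\partial D$.
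\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(i)]
Let $\phi=\langle w,S(\gamma(\cdot))\rangle$ be $k$-invariant, of level at most $p<p_*(k)$. Call a $k$-stroke drawing \emph{reducible} if some $(k-1)$-stroke drawing has the same ink and the same value of $\phi$. By Lemma \ref{lem:spare}, $\phi$ agrees on any two reducible drawings with the same ink. If $a_i=b_j$ with $i\neq j$, the drawing is reducible, by permuting and joining. If $a_i=b_i$ and $\ell_i=1$, it is reducible by deleting that stroke.

For tensor series $\eta_1,\ldots,\eta_k$, define a polynomial in the endpoints by
\[
\Phi(\eta_1,\ldots,\eta_k)=\Big\langle w,\prod_{i=1}^ku(a_i)\,\eta_i\,u(b_i)^{-1}\Big\rangle.
\]
We have $u(x)^{\pm1}-1=\exp(x)(\exp(\pm e_{d+1})-1)\exp(-x)$. For $n\geq1$, the level-$n$ part of $u(x)^{\pm1}$ therefore has degree at most $n-1$ in $x$, and weight at most $n$. Consequently, if $\eta_i$ has no terms below level $q_i$, then $\Phi(\eta_1,\ldots,\eta_k)$ has weight at most $p-\sum_iq_i$.

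\emph{Step 1: all loops can be moved to the first stroke.} Consider the multilinear expression
\[
\Psi(\eta_1,\ldots,\eta_k)=\Phi(\eta_1,\ldots,\eta_k)-\Phi(\eta_1\cdots\eta_k,1,\ldots,1).
\]
We show that it vanishes on $\Omega^k$. Writing $\ell_i=1+(\ell_i-1)$, it suffices to take $\eta_i=\ell_i-1$ for $i$ in a set $A$, and $\eta_i=1$ otherwise. The case $A=\emptyset$ is trivial, so let $A\neq\emptyset$. Loops have zero increment, so $\ell_i-1$ has no terms below level $2$. Hence $\Psi(\eta)$ has weight at most $p-2|A|$.

Put $E=A\cup\{1\}$. Expanding again, $\Psi(\eta)$ is a signed sum of differences $\phi(D)-\phi(D')$. In each of them, $D$ and $D'$ have the same endpoints, the same ink, and trivial loops outside $E$. If $a_i=b_j$ with $i\neq j$ or with $i=j\notin E$, both drawings are reducible, so $\Psi(\eta)$ vanishes there. Since $p-2|A|<p_*(k)-|E|$, Lemma \ref{lem:weight} gives $\Psi(\eta)=0$.

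It follows that the product of the loops may be placed on any one stroke. In particular a drawing with $a_i=b_i$ is reducible, whatever its loops are. So every drawing with a coincidence $a_i=b_j$ is reducible.

\emph{Step 2: the pairing of the endpoints is irrelevant.} Let $\ell,\ell'\in\Omega$ have the same ink, and let $\sigma,\tau\in\mathfrak S_k$. The polynomial
\[
\Phi(\ell,1,\ldots,1)(\mathbf a,\mathbf b)-\Phi(\ell',1,\ldots,1)(\sigma\mathbf a,\tau\mathbf b)
\]
has weight at most $p$. Whenever $a_i=b_j$, it compares two reducible drawings with the same ink, and so vanishes. By Lemma \ref{lem:weight} it is zero.

\emph{Step 3.} Let $D$ and $D'$ have the same ink. If their common boundary has total variation less than $2k$, both have a coincidence and both are reducible. Otherwise they have the same multiset of initial positions and the same multiset of tail positions, and Steps 1 and 2 apply. In both cases $\phi(D)=\phi(D')$.
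\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(ii)]
Write $\gamma(D)=(x_t,z_t)$ and $v=(\chi_2,\ldots,\chi_{2k})^T$. By the closure properties in Section \ref{sec:pre},
\begin{equation}\label{eq:volume}
\int_{t_1<\cdots<t_{2k-1}}\det\big(v(x_{t_1}),\ldots,v(x_{t_{2k-1}})\big)\,dz_{t_1}\cdots dz_{t_{2k-1}}
\end{equation}
is a feature of level at most $N_d(2k)+2k-1$. Up to normalisation it is the signed volume, in the sense of \cite{dr}, of the path $\int v(x)\,dz$.

The measure $dz$ is carried by the $2k$ vertical segments. On the $j$th of them $x=y_j$, and $dz$ has total mass $(-1)^{j-1}$. The determinant vanishes if two of the times lie on one segment. So \eqref{eq:volume} equals
\[
(-1)^k\sum_{j=1}^{2k}(-1)^{j-1}\det\big(v(y_i)\big)_{i\neq j}=(-1)^k\Delta(D),
\]
by expansion along the row $\chi_1=1$.

Exchanging two strokes exchanges two pairs of columns, so $\Delta$ is $k$-invariant. The $\chi_i$ are linearly independent, so we can choose endpoints with $\Delta\neq0$. Take the strokes $a_i\to0\to b_i$. Exchanging $b_1$ and $b_2$ preserves the ink and changes the sign of $\Delta$.
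\end{proof}

\subsection*{D. Separation and the corollaries}

\begin{proof}[Proof of Theorem \ref{thm:separate}]
Let $\rho_1,\ldots,\rho_{2k}$ be polynomials on $\R^d$, and put $\Delta_\rho=\det(\rho_i(y_j))$. Let $Q$ be a polynomial in the $a_i$ and the coordinates of the $S(X_i)$. Let $q$ be its degree, where a coordinate of level $n$ has degree $n$. We claim that, on $k$-stroke drawings,
\begin{equation}\label{eq:multiple}
\Delta_\rho Q\ \text{ is a feature of level at most }\ \textstyle\sum_i\deg\rho_i+q+2k.
\end{equation}
In $\Delta_\rho Q$, replace $y_j$ by $x_{t_j}$ and $S(X_i)$ by $S(x)_{0,t_{2i-1}}^{-1}S(x)_{0,t_{2i}}$. Integrate against $dz_{t_1}\cdots dz_{t_{2k}}$ over $t_1<\cdots<t_{2k}$. By the closure properties, the result is a feature of the stated level. The determinant kills every contribution except the one with $t_j$ on the $j$th vertical segment for all $j$. So the integral is $(-1)^k\Delta_\rho Q$, which proves \eqref{eq:multiple}.

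If $Q$ is symmetric in the strokes, this feature is $k$-invariant. By interpolation, choose $\rho$ with $\Delta_\rho(D)\neq0$. Taking $Q=1$ gives $\Delta_\rho(D')=\Delta_\rho(D)$, and hence $Q(D')=Q(D)$ for every symmetric $Q$. In particular $\sum_iR(a_i,S(X_i))$ is the same for both drawings, for every polynomial $R$. Polynomials take arbitrary values on a finite set, so the multisets $\{(a_i,S(X_i))\}$ agree. The conclusion follows from \cite{hl}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:direction}]
The function $\Delta\prod_i(b_i^1-a_i^1)$ is nonconstant and has both invariances. By \eqref{eq:multiple} it has level at most $p_*(k)+k+1$.

Conversely, let $\phi$ have both invariances and level less than $p_*(k)$. By Theorem \ref{thm:main}, $\phi(D)=G_{\mathbf a,\mathbf b}(\ell_1\cdots\ell_k)$, where $G_{\mathbf a,\mathbf b}(\ell)=\Phi(\ell,1,\ldots,1)$ is symmetric in the $a_i$ and in the $b_i$ separately. Reversal sends $(a,\ell,b)$ to $(b,\ell^{-1},a)$. Reversing the second stroke of a drawing with loops $(\ell^n,\ell^n,1,\ldots,1)$ shows that $G_{\mathbf a,\mathbf b}(\ell^{2n})$ does not depend on $n$. Since $G_{\mathbf a,\mathbf b}(\ell^n)$ is a polynomial in $n$, we get $G_{\mathbf a,\mathbf b}(\ell)=G_{\mathbf a,\mathbf b}(1)$.

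Thus $\phi$ is a polynomial $P(y_1,\ldots,y_{2k})$ of weight less than $p_*(k)$. By reversal it is symmetric in all $2k$ points. By \eqref{eq:split}, when two points equal $c$ it does not depend on $c$. Let $P'$ be its derivative in a coordinate of $y_1$. Differentiating $P(c,c,\ldots)$ and using symmetry shows that $P'=0$ whenever $y_1=y_j$ with $j\neq1$. If two points other than $y_1$ equal $c$, then $P'$ does not depend on $c$, and the choice $c=y_1$ shows that it vanishes. Lemma \ref{lem:weight} gives $P'=0$. By symmetry, $P$ is constant.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:straight}]
The integral \eqref{eq:volume} involves only the vertical segments, so the upper bound is unchanged.

The modification inserts $\exp(b_i)\exp(a_{i+1}-b_i)\exp(-a_{i+1})$ between consecutive factors of \eqref{eq:product}. This equals $1$ when $b_i=a_{i+1}$. So features are still linear in each $\ell_i$ and still obey \eqref{eq:split}. The proof of Lemma \ref{lem:spare} uses nothing else about them. Drawings with $a_i=b_j$ and $i\neq j$ are still reducible.

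Let $\phi$ be $k$-invariant, of level at most $p<N_d(2k)-k-2$. Fix two lists of loops whose products have the same ink, and let $\tau$ be the identity or a transposition. Evaluate $\phi$ on the first list with endpoints $(\mathbf a,\mathbf b)$, and on the second with endpoints $(\mathbf a,\tau\mathbf b)$. The difference is a polynomial of degree at most $p$. It vanishes on $a_i=b_j$ unless $j\in\{i,\tau(i)\}$, which leaves at most $k+2$ exceptions. Multiplying by $a_i^1-b_j^1$ for each exception and applying Theorem \ref{thm:degree}, we find that the difference is zero.

Together with $k$-invariance, this shows that $\phi$ depends only on the two multisets of endpoints and on the ink of $\ell_1\cdots\ell_k$. A coincidence $a_i=b_i$ can therefore be moved to distinct indices, so every drawing with a coincidence is reducible. Step 3 in the proof of Theorem \ref{thm:main}(i) completes the argument.
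\end{proof}

\end{document}
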